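\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\zer}{\mathrm{zer}\,}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\mathrm{dist}}

\title{Uniform asymptotic regularity of the VAM iteration\\ and its failure in smooth uniformly convex Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The viscosity approximation method (VAM) for an $m$-accretive operator is asymptotically regular with respect to each single resolvent. We ask whether this holds uniformly in the order of the resolvent. This turns out to be equivalent to asymptotic regularity for all step sizes bounded away from zero, and it holds in a class of spaces containing the finite-dimensional and the uniformly smooth ones. It fails for an explicit uniformly convex, real-analytic norm on $\ell^2$, where neither the iteration nor the resolvents converge to the unique zero of the operator. Thus pointwise smoothness cannot replace uniform G\^ateaux differentiability in the convergence theorems of Reich and of Aoyama and Toyoda. It also fails in every infinite-dimensional Banach space after a renorming.
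\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space, $A:X\to 2^X$ an $m$-accretive operator that has a zero, and $J_\lambda$ its resolvent of order $\lambda>0$. Given an $\alpha$-contraction $f:X\to X$, with $\alpha\in[0,1)$, Firmino and Leu\c{s}tean \cite{FirLeu24} considered the iteration
\begin{equation}\label{def-VAMe}
\mathrm{VAMe}\qquad x_0\in X,\quad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J_{\lambda_n}x_n+e_n,
\end{equation}
where $\alpha_n\in[0,1]$, $\lambda_n>0$ and $e_n\in X$. For $e_n=0$ this is the VAM iteration of Xu et al.\ \cite{XuEtAl22}. If moreover $f$ is a constant $u$, called the anchor, it is the Halpern-type proximal point algorithm HPPA \cite{KamTak00,Xu02}.

Under conditions of bounded variation on $(\alpha_n)$ and $(\lambda_n)$, rates of convergence to $0$ for $\|x_{n+1}-x_n\|$ and, for each $m$, for $\|x_n-J_{\lambda_m}x_n\|$ are computed in \cite{FirLeu24}. They are valid in every Banach space and were extended to $W$-hyperbolic spaces in \cite{FirLeu25}. The rate for $J_{\lambda_m}$ in \cite[Theorem 5.4]{FirLeu24} deteriorates as $\lambda_m$ grows, whereas in the example of \cite[Proposition 5.10]{FirLeu24} one rate serves all $m$. This leads to the question whether
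\begin{equation}\label{def-uar}
\lim_{n\to\infty}\ \sup_{\lambda>0}\|x_n-J_\lambda x_n\|=0.
\end{equation}
If so, we call $(x_n)$ \emph{uniformly asymptotically regular}. For unbounded $(\lambda_m)$, this is the same as uniformity in $m$, by Lemma~\ref{lem-res}.

Property \eqref{def-uar} follows from strong convergence to a zero, which is known under smoothness assumptions. Reich \cite{Rei80} proved that $J_\lambda x$ converges as $\lambda\to\infty$ if $X$ is reflexive and has the fixed point property and a uniformly G\^ateaux differentiable norm. In uniformly convex spaces with such a norm, Aoyama and Toyoda \cite{AoyToy17} proved that HPPA converges as soon as $0<\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf\lambda_n>0$. We refer to \cite{XuEtAl22} for VAM and to \cite{Koh20} for a quantitative version. Resolvents are known to oscillate in nonsmooth planes (see \cite{KopRei07}), but this does not affect \eqref{def-uar}, as we shall see. We know of no earlier example of divergent resolvents in a smooth reflexive space.

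We first show that \eqref{def-uar} is exactly what is needed to keep asymptotic regularity when the variation condition on $(\lambda_n)$ is dropped (Theorem~\ref{thm-equiv}). We then prove \eqref{def-uar} under a geometric condition that does not imply smoothness (Theorem~\ref{thm-positive}).

Our main result, Theorem~\ref{thm-main}, is that \eqref{def-uar} fails for a norm on $\ell^2$ which is uniformly convex, real-analytic away from the origin and arbitrarily close to the Euclidean one. No choice of parameter sequences avoids this for all operators. After adding one dimension, HPPA and the resolvents need not converge even weakly, although the norm is still uniformly convex and Fr\'echet differentiable. Theorem~\ref{thm-renorm} shows that finite dimension is the only isomorphic condition that ensures \eqref{def-uar}. Finally, for parameters for which \cite{FirLeu24} gives linear rates, we exhibit one orbit along which $\|x_n-J_\lambda x_n\|$ has the exact order $\min\{1,\lambda/n\}$ (Theorem~\ref{thm-exact}). So the dependence on the order of the resolvent found in \cite{FirLeu24} is optimal.

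\section{Preliminaries}

An operator $A:X\to2^X$ is $m$-accretive if $\|x-y\|\le\|x-y+\lambda(v-w)\|$ whenever $v\in Ax$, $w\in Ay$ and $\lambda>0$, and $\Id+\lambda A$ is onto for all $\lambda>0$. Each $J_\lambda=(\Id+\lambda A)^{-1}$ is then a nonexpansive self-mapping of $X$ whose fixed points form the set $\zer A$ of zeros of $A$. If $T:X\to X$ is nonexpansive, then $\Id-T$ is $m$-accretive. The following inequalities are standard.

\begin{lemma}\label{lem-res}
Let $x,y\in X$ and $\lambda,\mu>0$.
\begin{enumerate}
\item[(i)] If $\lambda\le\mu$, then $\frac12\|x-J_\lambda x\|\le\|x-J_\mu x\|\le\frac\mu\lambda\|x-J_\lambda x\|$.
\item[(ii)] If $v\in Ay$, then $\|y-J_\lambda y\|\le\lambda\|v\|$.
\item[(iii)] $(\lambda+\mu)\|J_\lambda x-J_\mu y\|\le\mu\|x-J_\mu y\|+\lambda\|J_\lambda x-y\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), use the inequality $\|J_\mu x-J_\lambda x\|\le|1-\mu/\lambda|\,\|x-J_\lambda x\|$ of \cite[Lemma 2.1]{FirLeu24}, and the same inequality with $\lambda,\mu$ exchanged. For (ii), note that $y=J_\lambda(y+\lambda v)$. For (iii), apply accretivity with parameter $\lambda\mu/(\lambda+\mu)$ to $(x-J_\lambda x)/\lambda\in AJ_\lambda x$ and $(y-J_\mu y)/\mu\in AJ_\mu y$.
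\end{proof}

We say that $X$ has the \emph{fixed point property} (FPP) if every nonexpansive self-mapping of a nonempty bounded closed convex subset of $X$ has a fixed point. This is classical for uniformly convex spaces, uniformly smooth spaces and reflexive spaces with Opial's property \cite{GoeKir90}. Opial's property means that $\liminf\|w_n\|<\liminf\|w_n+x\|$ for all weakly null $(w_n)$ and all $x\ne0$. The preprint \cite{Ope26} establishes the FPP for all reflexive spaces, but we do not rely on it.

Define
$$\rho(x)=\sup_{\lambda>0}\|x-J_\lambda x\|.$$

\begin{lemma}\label{lem-rho}
Assume that $\zer A\neq\emptyset$. Then $\rho$ is $2$-Lipschitz and $\rho(x)\le2\,\dist(x,\zer A)$. If $X$ has the FPP, then also $\dist(x,\zer A)\le2\rho(x)$.
\end{lemma}
\begin{proof}
Each $\Id-J_\lambda$ is $2$-Lipschitz and vanishes on $\zer A$, which gives the first two claims. For the last, put $y_k=J_kx$. Then $\|y_k-J_1y_k\|\le\rho(x)/k$ by Lemma~\ref{lem-res}(ii). So the bounded closed convex set $\{w\mid\limsup_k\|w-y_k\|\le\rho(x)\}$, which contains $x$, is invariant under $J_1$. It therefore contains a zero $z$, and $\|x-z\|\le2\rho(x)$.
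\end{proof}

We shall also use a lemma due to Xu \cite{Xu02}.

\begin{lemma}\label{lem-Xu}
Let $s_n,b_n,c_n\ge0$ and $a_n\in[0,1]$ satisfy $s_{n+1}\le(1-a_n)s_n+a_nb_n+c_n$ for all large $n$. If $\sum a_n=\infty$, $b_n\to0$ and $\sum c_n<\infty$, then $s_n\to0$.
\end{lemma}

\section{VAM with errors and arbitrary step sizes}

From now on, $\zer A\ne\emptyset$ and the parameter sequences of \eqref{def-VAMe} are subject only to
$$(H\alpha_n)\quad\alpha_n\to0,\ \ \sum_{n=0}^\infty\alpha_n=\infty;\qquad
(H\lambda_n)\quad\inf_{n\in\N}\lambda_n>0;\qquad
(He_n)\quad\sum_{n=0}^\infty\|e_n\|<\infty.$$

\begin{lemma}\label{lem-basic}
Let $(x_n)$ be a VAMe iteration.
\begin{enumerate}
\item[(i)] $(x_n)$ is bounded and $\beta_n:=\|x_{n+1}-J_{\lambda_n}x_n\|\to0$.
\item[(ii)] If $(x'_n)$ is obtained by changing the starting point, the errors and finitely many $\lambda_n$, then $\|x_n-x'_n\|\to0$.
\item[(iii)] If $x_n\to z$, then every HPPA iteration $(w_n)$ with anchor $f(z)$ and the same $(\alpha_n)$, $(\lambda_n)$ converges to $z$.
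\end{enumerate}
\end{lemma}
\begin{proof}
The sequences $(x_n)$, $(f(x_n))$ and $(J_{\lambda_n}x_n)$ are bounded by \cite[Lemma 4.1]{FirLeu24}, and (i) follows. For large $n$,
\begin{align*}
\|x_{n+1}-x'_{n+1}\|&\le(1-(1-\alpha)\alpha_n)\|x_n-x'_n\|+\|e_n-e'_n\|,\\
\|x_{n+1}-w_{n+1}\|&\le(1-\alpha_n)\|x_n-w_n\|+\alpha_n\|x_n-z\|+\|e_n\|.
\end{align*}
Lemma~\ref{lem-Xu} now gives (ii) and (iii).
\end{proof}

For a single resolvent, no further hypothesis is needed. The proof adapts the argument of Reich and Shafrir \cite{ReiSha87} for firmly nonexpansive mappings.

\begin{proposition}\label{prop-single}
For every $\lambda>0$, $\|x_n-J_\lambda x_n\|\to0$. In particular, every strong cluster point of $(x_n)$ is a zero of $A$.
\end{proposition}
\begin{proof}
Consider the bounded sequence $c_n=\|x_n-J_{\lambda_n}x_n\|/\lambda_n$. Lemma~\ref{lem-res}(ii), applied to $y=J_{\lambda_n}x_n$, gives
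$$\|x_{n+1}-J_\lambda x_{n+1}\|\le\lambda c_n+2\beta_n.$$
So it suffices to prove that $c_n\to0$. Taking $\lambda=\lambda_{n+1}$, we also get $c_{n+1}\le c_n+o(1)$.

Suppose that $c=\limsup c_n>0$ and $c_{n_k}\to c$. Then $c_{n_k+i}\to c$ for every integer $i\le0$. Since $(\lambda_nc_n)$ is bounded, we may assume by a diagonal argument that the finite limits
$$l_i=\lim_k\lambda_{n_k+i},\qquad d_{i,j}=\lim_k\|x_{n_k+i}-x_{n_k+j}\|$$
exist for all $i\le j\le0$. We claim that $d_{i,j}=c(l_i+\dots+l_{j-1})$. This is clear if $j-i\le1$, and we proceed by induction on $j-i$. Let $i<j<0$ and $L=l_{i+1}+\dots+l_{j-1}$. By Lemma~\ref{lem-res}(iii) and the induction hypothesis,
$$l_jd_{i,j+1}\ge(l_i+l_j)d_{i+1,j+1}-l_id_{i+1,j}=c(l_i+l_j)(L+l_j)-cl_iL=cl_j(l_i+L+l_j).$$
The reverse inequality follows from the triangle inequality, so the claim holds. As $l_i\ge\inf\lambda_n>0$, it contradicts the boundedness of $(x_n)$.
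\end{proof}

\begin{theorem}\label{thm-equiv}
Fix $A$, $f$, $x_0$, $(\alpha_n)$ and $(e_n)$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\|x_{n+1}-x_n\|\to0$ for every $(\lambda_n)$ satisfying $(H\lambda_n)$;
\item[(b)] $(x_n)$ is uniformly asymptotically regular for every $(\lambda_n)$ satisfying $(H\lambda_n)$.
\end{enumerate}
If $X$ has the FPP, they are also equivalent to
\begin{enumerate}
\item[(c)] $\dist(x_n,\zer A)\to0$ for every $(\lambda_n)$ satisfying $(H\lambda_n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The last statement follows from Lemma~\ref{lem-rho}. As $\|x_{n+1}-x_n\|\le\rho(x_n)+\beta_n$, (b) implies (a).

Conversely, assume that $\limsup\rho(x_n)>2c>0$ for some $(\lambda_n)$. We modify $(\lambda_n)$ at indices $n_1<n_2<\cdots$. Let $(x'_n)$ be the iteration after the first $k-1$ modifications. By Lemma~\ref{lem-basic}(ii), there is $n_k>n_{k-1}$ with $\rho(x'_{n_k})>2c$. By Lemma~\ref{lem-res}(i), there is $\mu\ge1$ with $\|x'_{n_k}-J_\mu x'_{n_k}\|>c$, and we replace $\lambda_{n_k}$ by $\mu$. Later modifications do not affect the iterates up to index $n_k+1$. The final step sizes satisfy $(H\lambda_n)$, and their iteration moves by more than $c-o(1)$ at step $n_k$. So (a) fails.
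\end{proof}

\section{A sufficient condition on the space}

Let $\mathcal J(y)=\{j\in X^*\mid\langle y,j\rangle=\|y\|^2=\|j\|^2\}$. The following condition says that $\mathcal J(y)$ is weakly small when finitely many prescribed translations fail to shorten $y$ appreciably.
\begin{enumerate}
\item[(AS)] For all $g\in X$ and $\varepsilon>0$ there are a finite set $W\subseteq X$ and $\eta>0$ with the following property: if $\|y\|\le1$ and $\|y-w\|\ge\|y\|-\eta$ for all $w\in W$, then $\langle g,j\rangle\le\varepsilon$ for all $j\in\mathcal J(y)$.
\end{enumerate}
By homogeneity, the unit ball can be replaced by any bounded set.

\begin{lemma}\label{lem-AS}
Condition {\rm(AS)} holds in spaces with a uniformly G\^ateaux differentiable norm and in $\ell^p$-sums, $1<p<\infty$, of arbitrary finite-dimensional spaces.
\end{lemma}
\begin{proof}
In the first case there is $t>0$ such that $\|y-tg\|^2\le\|y\|^2-2t\langle g,j\rangle+t\varepsilon$ for all $\|y\|\le1$ and $j\in\mathcal J(y)$. Take $W=\{tg\}$ and $\eta=t\varepsilon/2$.

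In the second case we may assume that $g=Pg$, where $P$ is the projection onto finitely many summands. Let $W$ be an $\eta$-net of the unit ball of $PX$. For $y$ as in (AS) we get $\|y-Py\|\ge\|y\|-2\eta$, so $\|Py\|^p\le2p\eta$. For $y\neq0$,
$$\langle g,j\rangle\le\|g\|\,\|y\|^{2-p}\|Py\|^{p-1}\le\|g\|\,\|Py\|^{\min\{1,p-1\}},$$
so it suffices to take $\eta$ small.
\end{proof}

These $\ell^p$-sums are reflexive and have Opial's property. Thus the next theorem applies to them, to finite-dimensional spaces and to uniformly smooth spaces. As in \cite{Rei80}, the proof uses a zero lying in an asymptotic centre; here the centre is allowed to move.

\begin{theorem}\label{thm-positive}
Let $X$ be reflexive, with the FPP and {\rm(AS)}. Then every VAMe iteration is relatively compact and uniformly asymptotically regular.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop-single} and Lemma~\ref{lem-rho}, it suffices to prove relative compactness. By Lemma~\ref{lem-basic}(ii), we may take $e_n=0$. Put
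$$M=\sup_n\|x_n\|,\qquad C=\sup_{\|z\|\le2M}\|f(z)-z\|,\qquad\tau_n=\sum_{i<n}\alpha_i,$$
and fix a free ultrafilter $\mathcal U$ on $\N$. For a sequence of indices $\mathbf m=(m_k)$ tending to infinity, let $\psi_{\mathbf m}(w)=\lim_{\mathcal U}\|x_{m_k}-w\|$ and $r(\mathbf m)=\min\psi_{\mathbf m}\le M$. The minimizers form a nonempty closed convex subset of the ball of radius $2M$. This set is $J_1$-invariant by Proposition~\ref{prop-single}, so it contains a zero $z$, which we call a centre of $\mathbf m$.

With $g=f(z)-z$, we have $\|x_{n+1}-z-\alpha_ng\|\le(1-(1-\alpha)\alpha_n)\|x_n-z\|$. Hence, for $j_n\in\mathcal J(x_n-z)$,
\begin{align}
\|x_{n+1}-z\|&\le\|x_n-z\|+C\alpha_n,\label{pos-1}\\
\|x_{n+1}-z\|^2&\le(1-(1-\alpha)\alpha_n)\|x_n-z\|^2+2\alpha_n\langle g,j_{n+1}\rangle.\label{pos-2}
\end{align}

Fix a subsequence $(x_{n_k})$. For $t\le0$, let $n_k(t)$ be the least $n$ with $\tau_n\ge\tau_{n_k}+t$, and let $R(t)=r((n_k(t))_k)$. Note that $\tau_{n_k(t')}-\tau_{n_k(t)}\to t'-t$. By \eqref{pos-1}, $R(t)-Ct$ is nonincreasing, so $R$ is differentiable almost everywhere.

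Let $t<0$ be a point of differentiability, $z$ a centre of $(n_k(t))_k$ and $\varepsilon>0$. Take $W,\eta$ from (AS) for $g=f(z)-z$, $\varepsilon$ and the ball of radius $3M$. If $0<h<-t$ and $n_k(t)\le m_k\le n_k(t+h)$ for all $k$, then \eqref{pos-1} gives
$$R(t+h)-Ch\le r(\mathbf m)\le\psi_{\mathbf m}(z)\le R(t)+Ch.$$
So, if $h$ is small enough, every such $\mathbf m$ satisfies $\psi_{\mathbf m}(z)^2>R(t)^2-\varepsilon$ and $\psi_{\mathbf m}(z+w)>\psi_{\mathbf m}(z)-\eta$ for all $w\in W$. As $\mathbf m$ is arbitrary, for $\mathcal U$-almost all $k$ we have
$$\|x_n-z\|^2\ge R(t)^2-\varepsilon\quad\text{and}\quad\langle g,j_n\rangle\le\varepsilon\qquad\text{for all }n_k(t)\le n\le n_k(t+h).$$
Summing \eqref{pos-2} gives $R(t+h)^2\le R(t)^2-(1-\alpha)hR(t)^2+3\varepsilon h$. Thus $(R^2)'\le-(1-\alpha)R^2$ almost everywhere. Since $R(t)^2-2MCt$ is nonincreasing, it follows that
$$R(t')^2-R(t)^2\le-(1-\alpha)\int_t^{t'}R^2\qquad(t<t'\le0).$$
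So $R^2$ is nonincreasing and integrable on $(-\infty,0]$, which forces $R=0$. By \eqref{pos-1}, $r((n_k))\le R(0)=0$. Therefore $(x_{n_k})$ has a convergent subsequence.
\end{proof}

\section{Failure of uniform asymptotic regularity}

\subsection{Steering the HPPA iteration}

Suppose that $T$ sends a suitable part of the segment between the anchor and a point $p$ very close to $p$. The next lemma shows that HPPA then passes near $p$.

\begin{lemma}\label{lem-steer}
Given $(\alpha_n)$ and $(\lambda_n)$, there are, for $k\ge1$, integers $n_k\to\infty$, reals $\mu_k\to\infty$ and $\eta_k>0$, and intervals $I_k=[a_k,b_k]\subseteq(0,\infty)$ with $4b_{k+1}<a_k$, such that the following holds.

Let $T$ be a nonexpansive self-mapping of a Banach space $X$ with $T0=0$, and let $A=\Id-T$. Let $u\in X$, $a,C>0$, and let $(p_k)$ be a bounded sequence in $X$ such that
\begin{equation}\label{steer}
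\|T(\theta u+(1-\theta)p_k)-p_k\|\le C\eta_k\qquad\text{whenever }\theta\in(0,1]\text{ and }a\theta\in I_k.
\end{equation}
Then $\|J_{\mu_k}u-p_k\|\to0$, and every HPPA iteration with anchor $u$ satisfies $\|x_{n_k}-p_k\|\to0$.
\end{lemma}
\begin{proof}
Define
$$\theta_0=1,\qquad\theta'_n=\frac{\theta_n}{1+\lambda_n},\qquad\theta_{n+1}=\alpha_n+(1-\alpha_n)\theta'_n.$$
Then $0<\theta_n\le1$, and $\theta_n\to0$ by $(H\alpha_n)$ and $(H\lambda_n)$. Start with $a_0=1$ and $n_0=0$. For $k\ge1$, choose $m_k>n_{k-1}$ with $4k\theta'_n<a_{k-1}$ for all $n\ge m_k$. Then choose $n_k>m_k$ with $\prod_{n\in N_k}(1-\alpha_n)\le1/k$, where $N_k=\{m_k,\dots,n_k-1\}$. Set
$$a_k=\frac1k\min_{n\in N_k}\theta'_n,\quad b_k=k\max_{n\in N_k}\theta'_n,\quad\mu_k=\frac1{\theta'_{m_k}}-1,\quad\eta_k=\frac1k\Big(\mu_k+\sum_{n\in N_k}\lambda_n\Big)^{-1}.$$

Let $k\ge\max\{a,1/a\}$, so that $a\theta'_n\in I_k$ for $n\in N_k$. Put $w_n=p_k+\theta_n(u-p_k)$ and $w'_n=p_k+\theta'_n(u-p_k)$. Then
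$$w_{n+1}=\alpha_nu+(1-\alpha_n)w'_n,\qquad w'_n+\lambda_nAw'_n=w_n+\lambda_n(p_k-Tw'_n).$$
For $n\in N_k$, \eqref{steer} yields $\|J_{\lambda_n}w_n-w'_n\|\le C\lambda_n\eta_k$, hence
$$\|x_{n+1}-w_{n+1}\|\le(1-\alpha_n)\|x_n-w_n\|+C\lambda_n\eta_k.$$
Therefore $\|x_{n_k}-w_{n_k}\|\le(\|x_{m_k}-w_{m_k}\|+C)/k\to0$. Similarly, the identity $w'_{m_k}+\mu_kAw'_{m_k}=u+\mu_k(p_k-Tw'_{m_k})$ gives $\|J_{\mu_k}u-w'_{m_k}\|\le C/k$. Both conclusions follow, as $\theta_n\to0$.
\end{proof}

With these data, fix integers $1\le\kappa_1<\kappa_2<\cdots$ such that $2^{-\kappa_k}\le\eta_k$. Let $g_k:\R\to[0,\infty)$ be the even continuous function that equals $|s|$ for $|s|\in I_k$, vanishes for $|s|\notin(a_k/2,2b_k)$ and is affine on the remaining intervals. The $g_k$ are $2$-Lipschitz and have disjoint supports, so
\begin{equation}\label{g-Lip}
\sum_{k\ge1}|g_k(s)-g_k(s')|\le2|s-s'|.
\end{equation}

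For example, on $\R^2$ with the $\ell^1$-norm, take $T(s,t)=\big(0,t+\frac12\sum_{k\text{ even}}g_k(s)\big)$ and $u=(1,0)$. The lemma shows that HPPA oscillates between the zeros $(0,0)$ and $(0,\frac12)$. This is the known planar phenomenon. It relies on a corner of the unit ball, and \eqref{def-uar} still holds by Theorem~\ref{thm-positive}. We shall use this device with infinitely many rounded corners, which become sharper along a weakly null sequence.

\subsection{A uniformly convex space with an analytic norm}\label{sec-space}

Write the points of $\R\times\ell^2$ as $x=(s,h)$, and let $|\cdot|$ denote Euclidean norms. Identify $\ell^2$ with the hyperplane $H=\{s=0\}$, and let $(v_k)_{k\ge0}$ be its unit vector basis. Fix $0<\varepsilon\le1/8$, put $\delta=\varepsilon/6$, and define
$$Sv_k=\varepsilon2^{-k}v_k,\qquad q(h)=\langle Sh,h\rangle,$$
\begin{equation}\label{def-norm}
\|x\|^2=|x|^2-q(h)+\sqrt{q(h)^2+\varepsilon^2s^2|x|^2}.
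\end{equation}

\begin{proposition}\label{prop-norm}
Formula \eqref{def-norm} defines a uniformly convex norm that has Opial's property and is real-analytic away from the origin. Furthermore,
\begin{align}
|x|^2\le\|x\|^2&\le|x|^2+\varepsilon|s||x|\le(1+\varepsilon)|x|^2,\label{norm-1}\\
\|x\|&\ge|h-Sh|+3\delta|s|.\label{norm-2}
\end{align}
\end{proposition}
\begin{proof}
Denote the right-hand side of \eqref{def-norm} by $F(x)$. The bounds \eqref{norm-1} are immediate. Since $|h-Sh|^2\le|h|^2-q(h)$, we have $F(x)\ge|h-Sh|^2+s^2+\varepsilon|s||h-Sh|$, which gives \eqref{norm-2}. Next,
$$F(x)=|x|^2+\max_{a^2+b^2\le1}\big((a-1)q(h)+b\varepsilon s|x|\big).$$
The gradient of $q$ is $2\varepsilon$-Lipschitz. The gradient of $s|x|$ is $|x|(1,0)+sx/|x|$, extended by $0$ at the origin, and it is $3$-Lipschitz. So every function under the maximum has a $7\varepsilon$-Lipschitz gradient, and $F-\frac12|\cdot|^2$ is convex. As $F$ is even and $2$-homogeneous, $\sqrt F$ is a norm. It is uniformly convex because
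$$F\Big(\frac{x+y}2\Big)\le\frac{F(x)+F(y)}2-\frac18|x-y|^2.$$

The radicand in \eqref{def-norm} is a continuous polynomial. It is positive for $x\ne0$, as $q(h)>0$ for $h\ne0$, and this proves analyticity. Finally, if $(w_n)$ is weakly null, then \eqref{norm-1} gives $\|w_n\|^2=|w_n|^2+o(1)$ and $\|w_n+x\|^2\ge|w_n|^2+|x|^2+o(1)$. Opial's property follows.
\end{proof}

Denote this space by $X_\varepsilon$. Its norm is Euclidean on $H$. Let $\gamma:\R\to H$ be a $3\delta$-Lipschitz curve with $\gamma(0)=0$. By \eqref{norm-2},
$$T_\gamma(s,h)=(0,\,h-Sh+\gamma(s))$$
is nonexpansive on $X_\varepsilon$. Hence
$$A_\gamma(s,h)=(\Id-T_\gamma)(s,h)=(s,\,Sh-\gamma(s))$$
is a Lipschitz $m$-accretive operator, with $\zer A_\gamma=\{0\}$. Writing $R_\lambda=(\Id+\lambda S)^{-1}$, its resolvents are
\begin{equation}\label{resolvent}
J_\lambda(s,h)=\Big(\frac s{1+\lambda},\ R_\lambda h+\lambda R_\lambda\gamma\Big(\frac s{1+\lambda}\Big)\Big).
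\end{equation}
We also consider $Y_\varepsilon=\R\oplus_2X_\varepsilon$. This space is uniformly convex and has a Fr\'echet differentiable norm. It has Opial's property by the argument above.

\begin{theorem}\label{thm-main}
Let $(\alpha_n)$ and $(\lambda_n)$ be any sequences satisfying $(H\alpha_n)$ and $(H\lambda_n)$.
\begin{enumerate}
\item[(i)] There is a curve $\gamma$ such that, for every contraction $f$ of $X_\varepsilon$ with $f(0)\notin H$, every starting point and all summable errors, the VAMe iteration for $A_\gamma$ is neither uniformly asymptotically regular nor strongly convergent.
\item[(ii)] There are a Lipschitz $m$-accretive operator on $Y_\varepsilon$ with a zero, and a point $u\in Y_\varepsilon$, such that no HPPA iteration with anchor $u$ converges weakly, and $J_\lambda u$ has no weak limit as $\lambda\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $\gamma=\delta\sum_kg_kv_{\kappa_k}$, which is $2\delta$-Lipschitz by \eqref{g-Lip}. By Lemma~\ref{lem-rho} and Proposition~\ref{prop-single}, it suffices to show that $x_n\not\to0$.

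Write $f(0)=(b,h)$, where $b\ne0$, and put $u=(b,0)$ and $p_k=\delta|b|v_{\kappa_k}$. If $\theta\in(0,1]$ and $|b|\theta\in I_k$, then $\gamma(b\theta)=\theta p_k$, so
$$T_\gamma(\theta u+(1-\theta)p_k)=p_k-(1-\theta)Sp_k.$$
Thus \eqref{steer} holds with $a=C=|b|$. By Lemma~\ref{lem-steer}, the HPPA iteration $(w_n)$ with anchor $u$ and $w_0=0$ satisfies $\|w_{n_k}\|\to\delta|b|$.

By \eqref{resolvent}, the HPPA iteration with anchor $f(0)$ starting at $0$ is $w_n+(0,\Delta_n)$, where $\Delta_0=0$ and $\Delta_{n+1}=\alpha_nh+(1-\alpha_n)R_{\lambda_n}\Delta_n$. Each coordinate of $\Delta_n$ tends to $0$ and is bounded in modulus by the corresponding coordinate of $h$. So $\Delta_n\to0$, and this HPPA iteration does not converge to $0$. By Lemma~\ref{lem-basic}(iii), neither does $(x_n)$.

(ii) Write the points of $Y_\varepsilon$ as $(r,s,h)$. The norm is Euclidean on the hyperplane $\{s=0\}$. Let $P$ be the metric projection of this hyperplane onto the cone $\{(r,0,h)\mid|h|\le r\}$. With $\gamma=\delta\sum_{k\text{ even}}g_kv_{\kappa_k}$, the mapping
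$$T(r,s,h)=P\big(r,\,0,\,h-Sh+\gamma(s)\big)$$
is nonexpansive on $Y_\varepsilon$ and fixes $0$. Let $A=\Id-T$ and $u=(0,1,0)$. Put $p_k=0$ for odd $k$ and $p_k=\frac\delta2(1,0,v_{\kappa_k})$ for even $k$.

Let $\theta\in I_k\cap(0,1]$. If $k$ is odd, then $T(\theta u)=0=p_k$. If $k$ is even, the argument of $P$ in $T(\theta u+(1-\theta)p_k)$ lies within $\eta_k$ of $\frac\delta2(1-\theta,0,(1+\theta)v_{\kappa_k})$, and $P$ maps this point to $p_k$. So \eqref{steer} holds with $a=C=1$. By Lemma~\ref{lem-steer}, the first coordinates of $x_{n_k}$ and of $J_{\mu_k}u$ tend to $0$ along odd $k$ and to $\delta/2$ along even $k$.
\end{proof}

\begin{remark}
The divergence in (i) is caused by the viscosity term. For every $A_\gamma$, the proximal point iteration $(s_{n+1},h_{n+1})=J_{\lambda_n}(s_n,h_n)$ converges strongly to $0$. Indeed, by \eqref{resolvent}, $s_n\to0$ and $\sum_n\lambda_n|\gamma(s_{n+1})|\le3\delta|s_0|$, while for every $m$ the products $R_{\lambda_n}\cdots R_{\lambda_m}$ tend to $0$ pointwise.
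\end{remark}

\subsection{Renormings of infinite-dimensional spaces}

If uniform convexity is not required, a similar construction works in every infinite-dimensional space. We use a norm built from pairs of coordinates, of the kind considered by Kottman \cite{Kot75}. It is smoothed by the usual method of locally finite sums (see \cite{Haj95}).

\begin{lemma}\label{lem-renorm}
Let $(X,|\cdot|)$ be an infinite-dimensional Banach space and $d_k=1-2^{-k}$. There are a biorthogonal system $(v_k,\phi_k)_{k\ge0}$ and an equivalent norm $\|\cdot\|$ such that $\|v_k\|\le1$ for $k\ge1$ and
\begin{equation}\label{pair}
d_k|\phi_k(x)|+d_l|\phi_l(x)|+2|\phi_0(x)|\le\|x\|\qquad(x\in X,\ 1\le k<l).
\end{equation}
If $|\cdot|$ is of class $C^r$ away from the origin, where $1\le r\le\infty$, then so is $\|\cdot\|$.
\end{lemma}
\begin{proof}
By the Josefson--Nissenzweig theorem \cite[Chapter XII]{Die84}, there is a weak$^*$ null sequence $(\chi_n)$ of functionals of norm one. Suppose that $v_i,\phi_i$ have been chosen for $i<k$, and let $Px=\sum_{i<k}\phi_i(x)v_i$. Then $|\chi_n\circ P|\to0$.

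The norm of $\chi_n$ on $\ker P$ is its distance to the span of $\phi_0,\dots,\phi_{k-1}$. This distance exceeds $1/3$ for large $n$. Otherwise some $\phi$ in the span would satisfy $\limsup|\chi_n-\phi|\le1/3$ along a subsequence. Then $|\phi|\le1/3$ by weak$^*$ lower semicontinuity, contradicting $|\chi_n|=1$. So we can choose $n$, larger than the indices used before, and $v_k\in\ker P$ with $|\chi_n\circ P|\le2^{-k}$, $|v_k|\le3$ and $\chi_n(v_k)=1$. Put $\phi_k=\chi_n-\chi_n\circ P$. The resulting system is biorthogonal, and $(\phi_k)$ is bounded and weak$^*$ null.

Let $(\psi_i)_{i\ge1}$ enumerate, without repetitions, the functionals
$$\pm d_k\phi_k\pm d_l\phi_l\pm2\phi_0\quad(1\le k<l),\qquad\pm d_{k+1}\phi_k\pm3\phi_0\quad(k\ge1),\qquad4\phi_0.$$
Choose $t_0=1/2$ and $t_i\in[1/2,1)$ with $t_i\ge\sup_{k\ge1}|\psi_i(v_k)|$ and $t_i\to1$. Let $\Phi_i$ be even convex $C^\infty$ functions on $\R$ that vanish on $[-t_i,t_i]$ and satisfy $\Phi_i(1)=1$. Define
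$$M(x)=\Phi_0(|x|/6)+\sum_{i\ge1}\Phi_i(\psi_i(x)),\qquad B=\{x\mid M(x)\le1\}.$$
Then $B$ is a bounded closed convex symmetric neighbourhood of $0$. Let $\|\cdot\|$ be its Minkowski functional. We have $M(v_k)=0$ for $k\ge1$, so $\|v_k\|\le1$. Also $|\psi_i|\le1$ on $B$, which gives \eqref{pair}.

Let $x\in B$. Since $\phi_l(x)\to0$, every cluster value of $(|\psi_i(x)|)_i$ is bounded either by $3|\phi_0(x)|\le3/4$ or, for some $k$, by
$$d_k|\phi_k(x)|+2|\phi_0(x)|\le\max\{d_k/d_{k+1},2/3\}.$$
Thus $\limsup_i|\psi_i(x)|<1$. As the $\psi_i$ are uniformly bounded and $t_i\to1$, only finitely many terms of $M$ are nonzero near $x$. If $|\cdot|$ is $C^r$, then $M$ is therefore $C^r$ on a neighbourhood of $B$. The norm is determined by $M(x/\|x\|)=1$, and convexity gives $M'(y)y\ge1$ when $M(y)=1$. The implicit function theorem shows that $\|\cdot\|$ is $C^r$.
\end{proof}

\begin{theorem}\label{thm-renorm}
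Let $X$ be an infinite-dimensional Banach space, endowed with the norm of Lemma~\ref{lem-renorm}. For all $(\alpha_n)$ and $(\lambda_n)$ satisfying $(H\alpha_n)$ and $(H\lambda_n)$, there is a Lipschitz $m$-accretive operator on $X$, with a unique zero, such that no HPPA iteration with anchor $v_0$ is uniformly asymptotically regular, and $J_\lambda v_0$ diverges as $\lambda\to\infty$.
\end{theorem}
\begin{proof}
Put $G_{\kappa_j}=g_j$, and $G_k=0$ for all other $k\ge1$. With $k,l$ ranging over positive integers, define
$$\xi_k(x)=\big(d_k\phi_k(x)+G_k(\phi_0(x))\big)^+,\qquad\zeta_k(x)=\xi_k(x)-\sup_{l\ne k}\xi_l(x),\qquad Tx=\sum_{k\ge1}\zeta_k(x)^+v_k.$$
At most one term of the sum is nonzero.

Let $x,y\in X$ and $D_k=|\xi_k(x)-\xi_k(y)|$. By \eqref{g-Lip} and \eqref{pair}, $D_k+D_l\le\|x-y\|$ for $k\ne l$. If $Tx$ and $Ty$ are multiples of the same $v_k$, then
$$\|Tx-Ty\|\le|\zeta_k(x)-\zeta_k(y)|\le D_k+\sup_{l\ne k}D_l.$$
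Otherwise $\zeta_k(x)>0$ and $\zeta_l(y)>0$ for some $k\ne l$, and
$$\|Tx-Ty\|\le\zeta_k(x)+\zeta_l(y)\le\xi_k(x)-\xi_l(x)+\xi_l(y)-\xi_k(y)\le D_k+D_l.$$
So $T$ is nonexpansive. Let $A=\Id-T$. As $T(tv_k)=d_ktv_k$ for $t\ge0$ and $k\geq1$, we get $\zer A=\{0\}$ and $J_\lambda v_k=v_k/(1+2^{-k}\lambda)$. Hence $\rho(v_k)=\|v_k\|\ge1/2$.

For $\theta\in I_j\cap(0,1]$ and $k=\kappa_j$, we have
$$T(\theta v_0+(1-\theta)v_k)=\big(1-2^{-k}(1-\theta)\big)v_k.$$
So \eqref{steer} holds with $u=v_0$, $p_j=v_{\kappa_j}$ and $a=C=1$. By Lemma~\ref{lem-steer}, $\liminf_j\rho(x_{n_j})\ge1/2$. Moreover, $(J_{\mu_j}v_0)$ is not Cauchy, since $\|v_k-v_l\|\ge1$ for $1\le k<l$.
\end{proof}

Together with Theorem~\ref{thm-positive}, this gives the following characterization.

\begin{corollary}
A Banach space is finite-dimensional if and only if, for every equivalent norm on it, all VAMe iterations satisfying $(H\alpha_n)$, $(H\lambda_n)$ and $(He_n)$ are uniformly asymptotically regular.
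\end{corollary}

\subsection{Exact rates for a concrete choice of the parameter sequences}

We return to $X_\varepsilon$ and the notation of Subsection~\ref{sec-space}. Let $\gamma_0$ be the even curve with $\gamma_0(0)=0$ and $\gamma_0(2^{-k})=\delta2^{-k}v_k$ for $k\ge0$ that is affine between these nodes and constant on $[1,\infty)$. It is $\sqrt5\,\delta$-Lipschitz and has the following property.
\begin{enumerate}
\item[$(*)$] For $0<|s|\le1$, the coordinates of $\gamma_0(s)$ are nonnegative and add up to $\delta|s|$. At most two of them are nonzero, and their indices $k$ satisfy $|s|/2<2^{-k}<2|s|$.
\end{enumerate}
In part (ii) below we use the parameters of \cite[Subsection 5.3.1]{FirLeu24}, with $\alpha=0$.

\begin{theorem}\label{thm-exact}
Consider the operator $A_{\gamma_0}$ on $X_\varepsilon$, whose only zero is $0$.
\begin{enumerate}
\item[(i)] For every $x\notin H$, $\liminf_{\lambda\to\infty}\|J_\lambda x\|>0$, and $J_\lambda x$ has no strong cluster point as $\lambda\to\infty$.
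\item[(ii)] Let $(x_n)$ be the HPPA iteration with $x_0=u=(1,0)$, $\alpha_n=\frac2{n+2}$ and $\lambda_n=1$. There are $c,C>0$, depending only on $\varepsilon$, such that for all $n\ge32$ and $\lambda\ge1$,
$$\frac cn\le\|x_{n+1}-x_n\|\le\frac Cn,\qquad c\min\Big\{1,\frac\lambda n\Big\}\le\|x_n-J_\lambda x_n\|\le C\min\Big\{1,\frac\lambda n\Big\}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $x=(s,h)$ with $s\ne0$, and $s'=s/(1+\lambda)$. For large $\lambda$, $(*)$ gives $|\gamma_0(s')|\ge\delta|s'|/\sqrt2$, and $\lambda\varepsilon2^{-k}\le|s|$ for all $k$ in the support of $\gamma_0(s')$. Since $R_\lambda h\to0$, formula \eqref{resolvent} yields
$$\liminf_{\lambda\to\infty}\|J_\lambda x\|\ge\frac{\delta|s|}{\sqrt2\,(1+|s|)}.$$
A strong cluster point would be a zero, because $A_{\gamma_0}J_\lambda x=(x-J_\lambda x)/\lambda\to0$. So there is none.

(ii) By \cite[Subsection 5.3.1]{FirLeu24}, which is based on \cite{SabSht17,CheLeu23}, both $\|x_{n+1}-x_n\|$ and $\|x_n-J_1x_n\|$ are $O(1/n)$. The upper bounds follow from this, Lemma~\ref{lem-res}(i) and $\rho(x_n)\le2\|x_n\|\le2\|u\|$.

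For the lower bounds, write $x_n=(\theta_n,h_n)$. By \eqref{resolvent},
\begin{equation}\label{rec}
\theta_{n+1}=\frac2{n+2}+\frac n{n+2}\cdot\frac{\theta_n}2,\qquad h_{n+1}=\frac n{n+2}R_1\big(h_n+\gamma_0(\theta_n/2)\big).
\end{equation}
By induction, for $n\ge1$,
$$\frac2{n+1}\le\theta_n\le\frac4{n+1},\qquad h_n=\sum_{i=1}^{n-1}\frac{i(i+1)}{n(n+1)}R_1^{\,n-i}\gamma_0(\theta_i/2).$$
All terms of this sum have nonnegative coordinates.

Let $n\ge32$ and consider the indices $i$ with $n/16\le i+1\le n/8$. There are at least $n/32$ of them, and each satisfies $\frac{i(i+1)}{n(n+1)}\ge2^{-10}$ and $8/n\le\theta_i/2\le32/n$. By $(*)$, the corresponding terms are supported in
$$B_n=\{k\mid4/n<2^{-k}<64/n\},$$
which has at most four elements. On $B_n$, the diagonal entries of $R_1^{\,n-i}$ are at least $(1+8/n)^{-n}\ge e^{-8}$. So the coordinates of $h_n$ in $B_n$ add up to at least $2^{-12}e^{-8}\delta$. Hence some $k\in B_n$ satisfies
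$$\langle h_n,v_k\rangle\ge c_0:=2^{-14}e^{-8}\delta.$$

For $\lambda\ge1$ we have $2\theta_n/(1+\lambda)<4/n<2^{-k}$. By $(*)$, the $k$th coordinate of $\gamma_0(\theta_n/(1+\lambda))$ vanishes. Taking $k$th coordinates in \eqref{resolvent} and \eqref{rec}, we get
$$\|x_n-J_\lambda x_n\|\ge\frac{\lambda\varepsilon2^{-k}}{1+\lambda\varepsilon2^{-k}}\,c_0\ge2\varepsilon c_0\min\Big\{1,\frac\lambda n\Big\},\qquad\|x_n-x_{n+1}\|\ge\frac{2c_0}{n+2}\ge\frac{c_0}n.$$
Thus the lower bounds hold with $c=2\varepsilon c_0$.
\end{proof}

By Theorems~\ref{thm-equiv} and \ref{thm-exact}(ii), the variation condition on $(\lambda_n)$ in \cite[Theorem 5.1]{FirLeu24} cannot be replaced by $(H\lambda_n)$, even in $X_\varepsilon$.

\begin{corollary}
There are step sizes with $\inf_n\lambda_n>0$ such that the HPPA iteration for $A_{\gamma_0}$, with $x_0=u=(1,0)$ and $\alpha_n=\frac2{n+2}$, satisfies $\limsup_n\|x_{n+1}-x_n\|>0$.
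\end{corollary}

\end{document}
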